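\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Unbeatable strategies in finite unexploitable games:\\ a proof by counting arrivals and departures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A strategy in a repeated symmetric game is unbeatable if no opponent can earn a higher long-run average payoff than its user.
Ueda proved that the Imitate-If-Better strategy, with uniformly random tie-breaking, is unbeatable in every finite, totally symmetric, unexploitable game.
He also proved that such a game, if non-trivial, admits an unbeatable zero-determinant strategy in the extended sense.
Here we derive both theorems from one observation: a player arrives at an action at most once more often than she departs from it.
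Each proof applies the definition of unexploitability to a single set of actions, and neither needs a ranking of the actions or an analysis of where play converges.
The argument also shows that, in these games, the imitator is outscored in only finitely many rounds in expectation.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A player who copies her most successful rival needs to know almost nothing about the game.
It is therefore natural to ask when better-informed opponents can take advantage of her.
For finite two-player symmetric games, Duersch, Oechssler and Schipper showed that the Imitate-If-Better (IIB) strategy can be exploited without bound exactly when the game contains a generalized rock-paper-scissors game \cite{DOS2012}.

Zero-determinant (ZD) strategies \cite{PreDys2012}, which impose a relation on long-run payoffs whatever the opponents do, offer another way to avoid being beaten.
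Ueda connected them with imitation in two-player games \cite{Ued2022a,Ued2022b}.
In Ref.~\cite{Ued2023} he introduced unexploitable games, a class of finite totally symmetric games with any number of players, and proved two main theorems for their undiscounted repetition.
First, every non-trivial unexploitable game has an unbeatable (extended) ZD strategy.
Second, IIB with uniformly random tie-breaking is unbeatable in every unexploitable game.

Both proofs in Ref.~\cite{Ued2023} begin by ranking all actions by strength.
The first shows that the last action in the ranking is a weakest one, and then invokes an existence criterion for ZD strategies \cite{Ued2022b} and Akin's lemma \cite{Aki2016}.
Another construction for that criterion was later given in Ref.~\cite{UedImpl}.
The second compares the rank of the imitator's action with that of the strongest action which the opponents use infinitely often.
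It goes through three cases, one with two subcases and an absorption argument, to identify the limit of her action.
We know of no other proof of the second theorem.

Our aim is to prove both theorems with none of these steps.
The only tool is that a player's arrivals at an action alternate with her departures from it, which is the pathwise fact behind Akin's lemma.
For IIB, we keep from Ref.~\cite{Ued2023} the idea of taking the strongest member of a set of recurring actions, but we change the set.
We collect the actions of \emph{all} players, the imitator included, and we collect them \emph{only from profiles in which she loses}.
If this set were non-empty, she would arrive at its strongest member infinitely often and depart from it finitely often, both in expectation.
This is impossible, and the theorem follows.

Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:preliminaries} recalls the strategies involved.
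Section~\ref{sec:results} contains the proofs, which use no outside results.
Section~\ref{sec:example} gives two examples, and Section~\ref{sec:conclusion} comments on the hypotheses.

\section{Setup}
\label{sec:setup}
We use the model of Ref.~\cite{Ued2023}.
There are $N\geq 2$ players with a common finite action set $A$.
At the action profile $\bm{a}=(a_1,\dots,a_N)\in A^N$, player $k$ receives $s_k(\bm{a})\in\mathbb{R}$.
The stage game is \emph{totally symmetric}: for every permutation $\pi$ of the players,
\begin{align}
 s_{\pi(k)}(\bm{a}) = s_k\left(a_{\pi(1)},\dots,a_{\pi(N)}\right) \quad (\forall k,\ \forall \bm{a}).
 \label{eq:sym}
\end{align}

The game is played in rounds $t=1,2,\dots$, and $\bm{a}^{(t)}$ is the profile in round $t$.
Players use behavior strategies, which may depend on the whole history.
The long-run payoff of player $k$ is
\begin{align}
 \mathcal{S}_k := \lim_{T\to\infty}\frac{1}{T}\sum_{t=1}^T \mathbb{E}\left[s_k\left(\bm{a}^{(t)}\right)\right].
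\end{align}
Statements about $\mathcal{S}_k$ refer to strategy profiles for which these limits exist. Our estimates do not depend on their existence.

We fix a player $j$ throughout and allow her first action to have any distribution.
A \emph{winner} of a profile is a player whose payoff there is maximal, so a profile may have several winners.
A profile is a \emph{defeat} if $j$ is not one of its winners.
Equivalently, the \emph{deficit}
\begin{align}
 d(\bm{a}) := \max_{1\leq k\leq N} s_k(\bm{a}) - s_j(\bm{a}) \geq 0
\end{align}
is positive.

\section{Preliminaries}
\label{sec:preliminaries}
Let $x\in A$.
After round $t$, player $j$ \emph{arrives} at $x$ if $a_j^{(t)}\neq x=a_j^{(t+1)}$, and \emph{departs} from $x$ if $a_j^{(t)}=x\neq a_j^{(t+1)}$.
Let $I_x$ and $O_x$ be the total numbers of arrivals and departures, which may be infinite.
Between any two arrivals there is a departure.
Hence $I_x\leq O_x+1$ in every play, and
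\begin{align}
 \mathbb{E}[I_x]\leq \mathbb{E}[O_x]+1.
 \label{eq:count}
\end{align}

The definitions in this section and the next are those of Ref.~\cite{Ued2023}.

\subsection{Zero-determinant strategies}
Under a \emph{time-independent memory-one strategy}, player $j$ takes action $a$ with a probability $T_j(a|\bm{a}')$ that depends only on the preceding profile $\bm{a}'$.
Its \emph{Press-Dyson vectors} are $\hat{T}_j(a|\bm{a}'):=T_j(a|\bm{a}')-\delta_{a,a'_j}$, where $\delta$ is the Kronecker delta.

\begin{definition}
Let $B:A^N\to\mathbb{R}$ be a function that is not identically zero.
The strategy $T_j$ is an (extended) \emph{ZD strategy controlling $B$} if there are coefficients $c_a$, not all equal, with
\begin{align}
 \sum_{a\in A} c_a \hat{T}_j(a|\bm{a}') = B(\bm{a}') \quad (\forall \bm{a}').
\end{align}
\end{definition}

\subsection{Unbeatable strategies}
\begin{definition}
A strategy of player $j$ is \emph{unbeatable} if $\mathcal{S}_j\geq\mathcal{S}_k$ for every $k\neq j$, whatever strategies the opponents use.
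\end{definition}

Since $s_k-s_j\leq d$, a strategy is unbeatable as soon as
\begin{align}
 \sum_{t=1}^\infty \mathbb{E}\left[d\left(\bm{a}^{(t)}\right)\right]<\infty
 \label{eq:finite}
\end{align}
for all strategies of the opponents.

\subsection{Imitation strategies}
\begin{definition}
Under the \emph{Imitate-If-Better} (IIB) strategy, player $j$ repeats her action unless the preceding profile was a defeat.
After a defeat, she chooses one of its winners uniformly at random and takes the action which that winner took.
\end{definition}

A defeat has at most $N-1$ winners, so each is copied with probability at least $1/(N-1)$.

\section{Results}
\label{sec:results}
\begin{definition}
The stage game is \emph{unexploitable} if every non-empty $A'\subseteq A$ contains an action $a^*(A')$ such that $j$ is a winner of every $\bm{a}\in (A')^N$ with $a_j=a^*(A')$.
It is \emph{trivial} if $s_1=\dots=s_N$.
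\end{definition}

Applying Eq.~\eqref{eq:sym} to the transposition of $j$ and another player shows that the same action works for everyone:
\begin{align}
 \text{in a profile from $(A')^N$, whoever takes $a^*(A')$ is a winner.}
 \tag{U}\label{eq:U}
\end{align}

\subsection{Unbeatable ZD strategies}
We start with the ZD theorem, where Eq.~\eqref{eq:count} is applied to an action that is never left.

\begin{theorem}[{\cite[Theorem 1]{Ued2023}}]
\label{thm:ZD}
In every finite, totally symmetric, non-trivial unexploitable game, player $j$ has an unbeatable (extended) ZD strategy.
\end{theorem}

\begin{proof}
Some profile has unequal payoffs, so by symmetry a defeat exists and $W:=\max_{\bm{a}} d(\bm{a})>0$.
Put $x:=a^*(A)$, so that $d(\bm{a}')=0$ whenever $a'_j=x$. In particular, $A\neq\{x\}$.

After the profile $\bm{a}'$, let player $j$ switch to $x$ with probability $d(\bm{a}')/W$ and otherwise repeat her action.
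Then $W\hat{T}_j(x|\bm{a}')=d(\bm{a}')$ for all $\bm{a}'$, so this is a ZD strategy controlling $d$, with $c_a=W\delta_{a,x}$.
She never departs from $x$, so Eq.~\eqref{eq:count} gives
\begin{align}
 \sum_{t=1}^\infty \mathbb{E}\left[d\left(\bm{a}^{(t)}\right)\right] = W\,\mathbb{E}[I_x]\leq W.
\end{align}
Thus Eq.~\eqref{eq:finite} holds.
\end{proof}

ZD strategies that control the deficit have appeared in other settings; see Ref.~\cite{Ued2022a} and Theorem~5 of Ref.~\cite{UedFriend}.
Theorem~6 of the latter also uses absorption in a strongest action.

The particular strategy found in Ref.~\cite{Ued2023} controls $s_j-\max_{k\neq j}s_k$ rather than $d$.
This is not part of the statement of the theorem, but we recover it in Section~\ref{subsec:equal}.

\subsection{Unbeatable imitation}
We now turn to the imitation theorem. We prove it with the additional conclusion that defeats are finite in expectation.

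\begin{theorem}[{cf.\ \cite[Theorem 2]{Ued2023}}]
\label{thm:IIB}
Let player $j$ use IIB in a finite, totally symmetric, unexploitable game.
Against any strategies of the opponents, the expected number of rounds that end in a defeat is finite.
In particular, IIB is unbeatable.
\end{theorem}

\begin{proof}
Call a defeat $\bm{a}$ \emph{persistent} if its expected number of occurrences, $\sum_{t}\Pr\left(\bm{a}^{(t)}=\bm{a}\right)$, is infinite.
There are finitely many profiles, so the first claim and Eq.~\eqref{eq:finite} follow if no defeat is persistent.

Suppose that some defeat is persistent.
Let $A'$ be the set of all actions taken, by any player, in persistent defeats, and put $x:=a^*(A')$.
By \eqref{eq:U}, whoever takes $x$ in a persistent defeat is a winner, and hence is not $j$.

Player $j$ departs from $x$ only after a defeat in which she took $x$.
No such defeat is persistent, so $\mathbb{E}[O_x]<\infty$.

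Since $x\in A'$, there is a persistent defeat in which a winner takes $x$ and $j$ does not.
After each of its occurrences, $j$ arrives at $x$ with probability at least $1/(N-1)$.
So $\mathbb{E}[I_x]=\infty$, contradicting Eq.~\eqref{eq:count}.
\end{proof}

Convergence of the imitator's action, which is the central step in Ref.~\cite{Ued2023}, is now a by-product.
Almost surely there are only finitely many defeats, and after them she keeps one action and is a winner of every round.

\subsection{A supplement: equalizing ZD strategies}
\label{subsec:equal}
The proofs of both theorems are complete.
For completeness we also derive the payoff relation obtained in the course of the original proof of Theorem~\ref{thm:ZD}.
We claim no new idea here: the argument condenses the ranking of Ref.~\cite{Ued2023} and the nearest-neighbor strategy of Ref.~\cite{UedImpl}.

\begin{proposition}
\label{prop:equal}
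Under the hypotheses of Theorem~\ref{thm:ZD}, player $j$ has an unbeatable ZD strategy controlling $B:=s_j-\max_{k\neq j}s_k$.
It forces the time average of $\mathbb{E}\left[B\left(\bm{a}^{(t)}\right)\right]$ to tend to zero.
\end{proposition}

\begin{proof}
Number the actions $1,\dots,L$, each time giving the next number to $a^*$ of the set of actions not yet numbered.
Then $l=a^*(\{l,\dots,L\})$, so by \eqref{eq:U} whoever takes the smallest action in a profile is a winner.
If $a_j=1$, then $j$ is such a player, and $B(\bm{a})\geq 0$.
If $a_j=L$, then some opponent is such a player, and $B(\bm{a})\leq 0$.

A defeat exists, so $V:=\max_{\bm{a}}|B(\bm{a})|>0$.
After $\bm{a}'$, let $j$ move to $a'_j+\operatorname{sgn}B(\bm{a}')$ with probability $|B(\bm{a}')|/V$ and otherwise stay.
The two inequalities keep her inside $\{1,\dots,L\}$.
Her expected step is $B(\bm{a}')/V$, so this is a ZD strategy controlling $B$, with $c_a=Va$.
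Moreover,
\begin{align}
 \sum_{t=1}^T\mathbb{E}\left[B\left(\bm{a}^{(t)}\right)\right]=V\,\mathbb{E}\left[a_j^{(T+1)}-a_j^{(1)}\right]
\end{align}
is bounded in $T$.
Dividing by $T$ gives the limit, and $s_j-s_k\geq B$ for $k\neq j$ gives unbeatability.
\end{proof}

\section{Examples}
\label{sec:example}
Consider first the public goods game, which is the example of Ref.~\cite{Ued2023}.
Here $A=\{C,D\}$ and
\begin{align}
 s_k(\bm{a})=\frac{r\gamma}{N}\sum_{i=1}^N\delta_{a_i,C}-\gamma\,\delta_{a_k,C},
\end{align}
with a contribution $\gamma>0$ and $1<r<N$.
Every defector is a winner, so the game is unexploitable with $a^*(A)=D$.
The deficit is $\gamma$ if $j$ cooperates while somebody defects, and zero otherwise.
The strategy built for Theorem~\ref{thm:ZD} therefore coincides with IIB, and when started from $C$ it is the Trigger strategy.
The strategy of Proposition~\ref{prop:equal} cooperates exactly when all opponents have just cooperated, and is the variant of Tit-for-Tat found in Ref.~\cite{Ued2023}.

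The second example shows why ties matter.
Let $N=4$, $j=1$ and $A=\{1,2,3\}$.
A player receives $-1$ if her action is $1$ or $2$, nobody else takes that action, and somebody takes $3$. Otherwise she receives $0$.
The game is unexploitable: we may take $a^*(A')=3$ if $3\in A'$, and all payoffs on $(A')^4$ vanish if $3\notin A'$.

The profiles $(1,2,2,3)$ and $(2,1,1,3)$ are both defeats, and players $2$, $3$ and $4$ win both.
So IIB can move from $1$ to $2$ and back.
The two-player argument of Ref.~\cite{DOS2012}, which rests on the absence of such cycles, does not apply.
Indeed, an imitator who always broke ties in favor of player $2$ could be defeated in every round.
IIB escapes because each of these defeats sends it, with probability $1/3$, to the action $3$, from which it never departs.

\section{Concluding remarks}
\label{sec:conclusion}
We have obtained both main theorems of Ref.~\cite{Ued2023} by counting arrivals and departures at one action.
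For the ZD strategy this action is $a^*(A)$.
For IIB it is $a^*(A')$, where $A'$ consists of the actions in persistent defeats.
Ref.~\cite{Ued2023} asked how the two kinds of strategies are related, and in unexploitable games the proofs above show a mechanism that they share.

We close with two remarks.
The first concerns tie-breaking.
The proof of Theorem~\ref{thm:IIB} uses only that the player keeps her action when she is a winner, and that after a defeat she copies each winner with probability bounded below by a positive constant.
It therefore covers every rule with these two properties.
The second example shows that the latter property cannot simply be dropped.

The second remark concerns scope.
Our proof of Theorem~\ref{thm:IIB} needs $A$ to be finite, as the original does, because it adds up the expected occurrences of the non-persistent defeats.
We have also not addressed whether unexploitability is necessary for IIB to be unbeatable, for which Ref.~\cite{Ued2023} gives a separate partial result.

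\end{document}
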